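# BANDWIDTH SELECTORS THAT DOMINATE MALLOWS' CRITERION IN GAUSSIAN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized and plug-in bandwidth selectors improve on the classical ones when the regression function is smooth. This article determines how much of the improvement can be kept without doing worse at any other function. The noise is Gaussian with known variance, and the smoothers are of ridge type. For every design and sample size, Mallows' selector is shown to be inadmissible: another choice of the smoothing parameter has strictly smaller risk at every regression function. For an equally spaced circular design, with the Laplace kernel or a periodic smoothing spline, a dominating selector is constructed which, at sufficiently smooth nonconstant functions, asymptotically removes more than 61% of the risk that Mallows' selector incurs beyond that of the best fixed bandwidth. Its gain over a class of smooth functions is the largest possible for a dominating selector. The exact constant is the value of a problem about one nonnegative normal mean. In the same setting, any selector that converges faster than the classical rate at even one smooth function is worse than Mallows' selector elsewhere by an unbounded amount.

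*AMS 2020 subject classifications.* Primary 62G08; secondary 62C15, 62G20.

*Key words and phrases.* Bandwidth selection, admissibility, unbiased risk estimate, periodogram, smoothing spline, deficiency.

## 1. Introduction

The classical way to choose a bandwidth is to minimize an unbiased, or nearly unbiased, estimate of the risk, such as the criterion of Mallows (1973) or cross-validation. This needs no smoothness assumption [Kneip (1994)], but the selected bandwidth is highly variable. For a second-order kernel and $T$ observations, its relative error is of order $T^{-1/10}$ [Rice (1984), Härdle, Hall and Marron (1988)].

Chiu (1991) traced the variation to periodogram ordinates which, for a smooth function, contain almost no signal. By replacing them with the noise level he obtained the rate $T^{-1/2}$, and he concluded that the classical principle admits a large improvement. For density estimation, the best rate and constant are due to Hall and Marron (1991) and Fan and Marron (1992). Hall and Johnstone (1992) treated efficient estimation of the loss-minimizing bandwidth, and Kou (2004) compared selection criteria for splines. Loader (1999) objected that the variation of the classical selectors reflects real uncertainty, and that plug-in selectors pay for their stability on difficult functions.

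Behind this disagreement is a question of admissibility. Is there a bandwidth selector which is better than the classical one at *every* regression function? If so, how much better can it be at the smooth ones?

We know of no earlier answer for kernel or spline smoothers. When all coordinates are shrunk by a common factor, Mallows' criterion gives a rule of positive-part James–Stein type [see Tibshirani and Rosset (2019)], and Shao and Strawderman (1994) found explicit improvements of the positive-part rule. Bellec and Yang (2020) obtained bounded regret by averaging ordered smoothers, but their estimator is not a selector, and their bound does not imply domination. In the opposite direction, Kempthorne (1984) showed that all variable-selection procedures are admissible for choosing among least squares fits.

Section 2 describes the model. Section 3 explains where an improvement comes from and defines the procedure. Section 4 states that Mallows' selector is inadmissible and gives the exact amount by which it can be improved. Section 5 treats selectors with faster rates. Remarks and proofs are in Sections 6 and 7. All the theorems assume Gaussian noise with known variance and smoothers of ridge type, and the quantitative ones also assume an equally spaced circular design. Remark 1 shows that some knowledge of the variance is necessary.

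## 2. Automatic bandwidth selection

Let $Y(k)=m(k/T)+\varepsilon(k)$, $k=0,\dots,T-1$, where $T=2M+1$ and the errors are independent $N(0,\sigma^2)$. Put
$$z_j=(\sigma\sqrt T)^{-1}\sum_kY(k)e^{-2\pi ijk/T},\qquad \theta_j=Ez_j,\qquad u_j=|z_j|^2 .$$
The variables $z_0,\dots,z_M$ are independent, $z_0-\theta_0$ is standard normal, and the other $z_j-\theta_j$ are standard complex normal. The $u_j$ are the normalized periodogram ordinates. Sums over $j$ run from 1 to $M$ unless stated otherwise.

The smoother keeps the sample mean and multiplies $z_j$ by
$$W_j=\tau/(\tau+a_j),\qquad 0\le\tau\le\infty. \tag{2.1}$$
The circular kernel estimate with normalized weights and the Laplace kernel $e^{-|x|}/2$ is exactly of this form, with $a_j=(T/\pi)^2\sin^2(\pi j/T)$. The periodic spline that penalizes the $p$th derivative has $1/a_j=\sum_{l\in\mathbb Z}(j+lT)^{-2p}$. In both cases $a_j\approx j^{2p}$, with $p=1$ for the kernel. We write
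$$\alpha=1/(2p),\quad t=\log\tau,\quad d=\tau^\alpha,\quad B_j=1-W_j,\quad V_j=W_jB_j=\partial W_j/\partial t .$$
The bandwidth is $\beta=1/d$, in suitable units. Primes on functions of $t$ denote derivatives in $t$.

The sum of squared errors is
$$\mathrm{SSE}(t)=\sigma^2(z_0-\theta_0)^2+2\sigma^2\sum|W_jz_j-\theta_j|^2 .$$
A *selector* is a measurable function $\tilde t$ of the data with values in $[-\infty,\infty]$. Its risk is $r(\tilde t,\theta)=E_\theta\,\mathrm{SSE}(\tilde t)$. Apart from an additive constant, Mallows' criterion is $2\sigma^2$ times
$$S(t)=\sum B_j^2u_j+2\sum W_j. \tag{2.2}$$
Let $\hat t$ be the smallest global minimizer of $S$. Let $t_0=t_0(\theta)$ be the best nonrandom value of $t$, and $\beta_0$ the corresponding bandwidth. We call $r(\tilde t,\theta)-r(t_0,\theta)$ the *deficiency* of $\tilde t$.

For $k\ge1$ and $l\ge0$, the sum $\sum W_j^kB_j^l$ is close to $I_{kl}d$, where $I_{kl}=\alpha\,\mathrm{Beta}(l+\alpha,k-\alpha)$. We shall use
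$$\frac{I_{12}}{I_{11}}=\frac{1+\alpha}2,\qquad \frac{I_{21}}{I_{11}}=\frac{1-\alpha}2,\qquad \frac{I_{22}}{I_{11}}=\frac{1-\alpha^2}6,$$
$$\alpha I_{20}=2I_{21},\qquad \frac{I_{32}}{I_{22}}=\frac{2-\alpha}4,\qquad \frac{I_{42}}{I_{22}}=\frac{(2-\alpha)(3-\alpha)}{20},$$
and the notation
$$s=s(t)=(I_{22}d)^{1/2},\qquad h=(2+\alpha)I_{21},\qquad \Delta=\frac{I_{22}}h=\frac{2p+1}{3(4p+1)} .$$

## 3. The motivation and the dominating procedure

We begin informally. Near a smooth function, the high frequencies affect the choice of bandwidth through $X=\sum V_j(u_j-1)/s$, summed over those frequencies. This statistic is approximately $N(\mu,1)$, where $\mu=\sum V_j|\theta_j|^2/s$. Adding $\Delta g(X)/s$ to $\hat t$ changes the risk by about $2\sigma^2\Delta\,\rho(\mu,g)$, where
$$\rho(\mu,g)=E_\mu\{X+g(X)-\mu\}^2-1,\qquad X\sim N(\mu,1).$$
Thus Mallows' selector behaves like the unbiased estimate $X$ of $\mu$. Stabilization takes $\mu$ to be zero, which is an assumption about $m$. The inequality $\mu\ge0$, however, holds for every $m$.

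Call $g$ *safe* if $\rho(\mu,g)\le0$ for all $\mu\ge0$, and define
$$\kappa=\sup\{-\rho(0,g):g\text{ is safe}\}. \tag{3.1}$$
In other words, $1-\kappa$ is the infimum of the risk at zero over minimax estimates of a nonnegative normal mean. Bickel (1983) studied a related problem for an unrestricted mean. Lemma 6 shows that $1/2\le\kappa\le1-e^{-1}$.

The approximation is not enough for domination. For general $m$, the criterion has several local minima and $\hat t$ is discontinuous. A correction must therefore be switched off outside some set of samples, and it may do harm near the edge of that set. We pay for this harm with a second correction, whose gain is positive at every $m$.

Let $n=T^{1/(4p+1)}$, $J=\lfloor n^{0.475}\rfloor$ and $Q_0=T^{0.49}$. The frequencies $j\le J$ are *low* and the others are *high*. Put
$$Q=\sum_{\rm low}a_j^2u_j,\qquad \bar Q=\sum_{\rm low}a_j^3u_j,\qquad \chi(y)=\min\{1,2(1-y)_+\},$$
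$$\mathcal E=\Big\{\sum_{i<j\le k}(u_j-1)\le k^{3/4}\text{ for all }J\le i<k\le M\Big\},$$
$$\Omega=\mathcal E\cap\{Q_0\le Q\le T\log T,\ \bar Q\le Q\log T\}.$$

**The first correction.** On $\Omega$, evaluate $V_j$ and $s$ at $\hat t$, and set $x=\sum_{\rm high}V_j(u_j-1)/s$ and
$$G_1=\frac{\varepsilon_0}{s}\exp\{-(x+2)_+^2\}\,\chi\Big(\frac{\bar Q}{Q\log T}\Big)\,\omega(Q). \tag{3.2}$$
Here $\varepsilon_0$ is a small constant and
$$\omega(Q)=\exp\Big[-T^{0.495}\min\Big\{1,\log_+\frac{T}{Q\log T}\Big\}\Big].$$
The selector $t_1$ equals $\hat t+G_1$ on $\Omega$. On a set of nearly constant samples, disjoint from $\Omega$, it makes the small change given by Lemma 2. Elsewhere $t_1=\hat t$.

**The second correction.** Let $g$ be a smooth safe function that nearly attains (3.1). The *core* is the set of $j$ with $n^{-0.1}\le(j/n)^{2p}\le n^{0.1}$. Let $Z_1$ be the largest of the numbers
$$\frac{|\log(Q/T)|}{\log\log T},\qquad \frac{2\bar Q}{Q\log T},\qquad k^{-0.55}\Big|\sum_{i<j\le k}(u_j-1)\Big|,$$
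where $(i,k]$ ranges over intervals of high frequencies outside the core. Let $Z_2$ be the maximum of $k^{-0.7}|\sum_{i<j\le k}(u_j-1)|$ over intervals inside the core, and let $Z=\max(Z_1,Z_2)$. Define $t_Q$ by $Q=I_{21}\tau^2d$. This is a plug-in choice of the kind proposed by Chiu (1991). Set
$$x_0=\sum_{\rm core}\frac{V_j(t_Q)(u_j-1)}{s(t_Q)},\qquad G_2=\frac{\Delta\,\chi(Z)\,g(x_0)}{s(t_Q)},\qquad t_2=\hat t+G_2. \tag{3.3}$$

**The selector.** For a small $\varepsilon>0$, use $t_1$ if the fractional part of $z_0$ is less than $\varepsilon$, and use $t_2$ otherwise. The sample mean serves here only as a coin independent of the periodogram.

## 4. Assumptions and main results

The first result holds for any design. It covers ridge regression, kernel ridge regression and smoothing splines, with squared error summed over the design points.

**Theorem 1.** *Let $Y\sim N(m,\sigma^2I)$ with $\sigma$ known. Consider smoothers that are diagonal in a fixed orthonormal basis, with eigenvalues $\tau/(\tau+a_j)$, $a_j>0$, in at least one direction, and constant eigenvalues 0 or 1 in the remaining directions. There is a selector of $\tau\in[0,\infty]$ whose risk is strictly smaller than that of Mallows' selector for every $m$.*

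The gain in Theorem 1 may be minute. For a substantial gain we return to Section 2.

**Assumption 1.** The model is that of Section 2, and $\sigma$ is known.

**Assumption 2.** The $a_j$ are nondecreasing in $j$. For a positive integer $p$ and a constant $C_0$, both independent of $T$, we have $a_j\ge j^{2p}/C_0$ and $|a_jj^{-2p}-1|\le C_0j/T$.

Both examples of Section 2 satisfy Assumption 2. The gain is measured on the classes
$$\mathcal F_T(L)=\Big\{\theta:\ \sum j^{10p}|\theta_j|^2\le LT,\ \ \sum j^{4p}|\theta_j|^2\ge T/L\Big\},\qquad L\ge1.$$
A nonconstant periodic function with $5p$ square-integrable derivatives belongs to $\mathcal F_T(L)$ for some $L$ and all large $T$.

**Theorem 2.** *Under Assumptions 1 and 2, there are selectors $\tilde t=\tilde t_T$ such that*
$$r(\tilde t,\theta)<r(\hat t,\theta)\qquad\text{for every }\theta\text{ and every odd }T\ge3,$$
*and, for every $L$,*
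$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal F_T(L)}\{r(\tilde t,\theta)-r(\hat t,\theta)\}\le-2\sigma^2\Delta\kappa .$$

The next theorem compares this gain with the whole deficiency. It also shows that the gain cannot be increased, even if domination is required only in the limit.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L>1$.*

(a) *Uniformly on $\mathcal F_T(L)$,*
$$r(\hat t,\theta)-r(t_0,\theta)\to2\sigma^2\Delta\kappa_p,\qquad \kappa_p=\frac{(14p-1)(4p+1)}{80p^2}.$$

(b) *If a sequence of selectors satisfies $\limsup_T\sup_\theta\{r(\tilde t,\theta)-r(\hat t,\theta)\}\le0$, then*
$$\liminf_{T\to\infty}\ \sup_{\theta\in\mathcal F_T(L)}\{r(\tilde t,\theta)-r(\hat t,\theta)\}\ge-2\sigma^2\Delta\kappa .$$

So the largest fraction of the deficiency that a dominating selector can remove throughout $\mathcal F_T(L)$ is exactly $\kappa/\kappa_p$. Since $0.7<\kappa_p\le13/16$, this fraction is at least $8/13$ and is always less than 1.

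## 5. Other selectors and numerical values

Table 1 gives the limiting maximum deficiency over $\mathcal F_T(L)$. The last column uses only the bounds $1/2\le\kappa\le1-e^{-1}$.

**Table 1.** *Limiting deficiency, in units of $\sigma^2$*

| Smoother | Mallows' selector | Best dominating selector |
|---|---|---|
| Laplace kernel ($p=1$) | $13/40=0.325$ | between 0.072 and 0.125 |
| Cubic spline ($p=2$) | $9/32\approx0.281$ | between 0.047 and 0.097 |

The classical relative rate is $n^{-1/2}$, which is $T^{-1/10}$ when $p=1$. Stabilized and plug-in selectors are designed to be faster, and this has an unavoidable cost.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\tilde t$ be a selector with bandwidth $\tilde\beta$. Suppose that, at some sequence of points $\theta^0\in\mathcal F_T(L)$,*
$$P_{\theta^0}\{|\log(\tilde\beta/\beta_0)|>n^{-1/2}\}\le q_T,\qquad\text{where }T^{-1}\le q_T\to0 .$$
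*Then, for some $c>0$ and all large $T$,*
$$\sup_\theta\{r(\tilde t,\theta)-r(\hat t,\theta)\}\ge c\,\sigma^2\log(1/q_T).$$

A relative error $o_p(n^{-1/2})$ at one smooth function therefore forces an unbounded loss elsewhere. If $E(\tilde\beta/\beta_0-1)^2=O(T^{-1})$, Chebyshev's inequality shows that the loss is at least of order $\sigma^2\log T$.

## 6. Remarks

**Remark 1.** If $\sigma$ is unknown and unrestricted, every nonrandomized selector is admissible among such selectors, in the spirit of Kempthorne (1984). Suppose $\tilde t$ is never worse than $t^*$. Take the mean vector to be a nonconstant Lebesgue point $y$ of both fits, and let $\sigma\to0$. The risks tend to the residual sums of squares at $y$, which decrease strictly in $t$. Hence $\tilde t\ge t^*$ almost everywhere. At $m=0$ the loss increases strictly in $t$, so $\tilde t=t^*$ almost everywhere. This is why the theorems concern Mallows' criterion with known variance, and not cross-validation with unknown variance.

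**Remark 2.** The procedure is built for the proof. Its exponents and the requirement of $5p$ derivatives have not been optimized, and the limit in Theorem 2 may be approached very slowly. A simple dominating selector with a visible gain at moderate $T$ remains to be found.

**Remark 3.** The form (2.1) is used in Lemmas 2 and 4. We have not proved the results for compactly supported kernels, whose transfer functions oscillate.

## 7. Proofs

The letters $c$ and $C$ denote positive constants whose values may change. From Lemma 3 on, Assumptions 1 and 2 hold, $T$ is large, and the constants do not depend on $T$, on the sample, or on the vector $N$ introduced below. We write $\partial_j=\partial/\partial u_j$.

For Theorem 1, let $z_j$ be the $j$th coordinate of $Y/(\sigma\sqrt2)$, and put $\nu=1/2$. In the circular model put $\nu=1$. In both cases $S=\sum B_j^2u_j+2\nu\sum W_j$, and we take $a_1\le\dots\le a_M$.

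As in James and Stein (1961), we use the Poisson mixture representation. There are independent Poisson variables $N_j$ with means $|\theta_j|^2$ such that, given $N$, the $u_j$ are independent gamma variables with shapes $N_j+\nu$ and unit scale. Let $E_N$ and $P_N$ refer to this conditional law. For a selector that depends only on $u$, define its *gain* by
$$\Gamma_N(\tilde t)=E_N\{\ell(\hat t)-\ell(\tilde t)\},\qquad \ell(t)=\sum(W_j^2u_j-2N_jW_j).$$

**Lemma 1.** (a) *For such a selector, $r(\hat t,\theta)-r(\tilde t,\theta)=2\sigma^2E\,\Gamma_N(\tilde t)$.*

(b) *If $\nu=1$ and $D_j=W_j(\tilde t)-W_j(\hat t)$, then*
$$\ell(\tilde t)-\ell(\hat t)=S(\tilde t)-S(\hat t)+2\sum D_j(u_j-1-N_j). \tag{7.1}$$

(c) *Let $\nu=1$. Suppose that $F$, as a function of $u_j$, is Lipschitz on $[0,b]$, vanishes beyond $b$, and has $F(b)\ge0$. Then $E_N\{(u_j-1-N_j)F\}\le E_N(u_j\partial_jF)$, with equality if $F(b)=0$.*

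*Proof.* For bounded $F(u)$, replace $\theta_j$ by $y\theta_j$ and differentiate $EF$ at $y=1$. The normal model gives $2E[F\,\mathrm{Re}\{\bar\theta_j(z_j-\theta_j)\}]$, and the mixture gives $2E\{F\,(N_j-|\theta_j|^2)\}$. Hence $E\{F\,\mathrm{Re}(\bar\theta_jz_j)\}=E(FN_j)$, which proves (a). Part (b) is algebra. Part (c) is integration by parts, the gamma analogue of the identity of Stein (1981). □

The next lemma alters $\hat t$ on three intervals of $u_1$. The idea of perturbing a shrinkage rule in both directions, on a bounded set, is that of Shao and Strawderman (1994).

**Lemma 2.** *Let $\mathcal H$ be an event determined by $u_2,\dots,u_M$. Let $b,K\ge1$ and $1/K\le a_1\le K$. Suppose that, on $\mathcal H$,*

- *$\sum_{j\ge2}u_j/a_j\le K$;*
- *$\hat\tau=0$ when $u_1\le1/4$;*
- *$1/K\le\hat\tau\le K$ when $b\le u_1\le4b$.*

*Then there is a selector, equal to $\hat t$ outside $\mathcal H\cap\{u_1\le4b\}$, such that for all $N$*
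$$\Gamma_N\ge c\,a_M^{-2}P_N(\mathcal H)P_N(u_1\le1/4),\qquad c=c(b,K).$$

*Proof.* Let $\gamma=\sum N_j/a_j$. Take $\delta\le a_1$ and $\eta,\eta'\le1$, and put
$$A_0=[0,1/4],\qquad A_1=[b,b+\eta],\qquad A_2=[3b,3b+\eta'].$$
On $\mathcal H$, replace $\hat\tau$ by $\delta$, $0$ or $2\hat\tau$ according as $u_1$ lies in $A_0$, $A_1$ or $A_2$. On $A_0$ the new $W_j$ lies between $\delta/(2a_j)$ and $\delta/a_j$. On $A_1$ and $A_2$, the change in $W_j$ lies between $c/a_j$ and $C/a_j$ in absolute value. The changes in $\ell$ on the three sets are therefore at most
$$C\delta^2-\delta\gamma,\qquad -c+C\gamma,\qquad C-c\gamma .$$

If $N=0$, the expected change given $\mathcal H$ is at most $C\delta^2-c\eta+C\eta'$. Choose $\eta'=c_1\eta$ and $\eta=C_1\delta^2$, with constants that make this at most $-\delta^2$.

If $N\ne0$, then $\gamma\ge\max(1/a_M,N_1/K)$. The gamma density gives $P_N(A_2)\ge c(3/2)^{N_1}P_N(A_1)$. So the combined contribution of $A_1$ and $A_2$ is negative when $N_1$ exceeds a constant $K_1$. When $N_1\le K_1$, we have $P_N(A_1\cup A_2)\le C\delta^2P_N(A_0)$. In either case the expected change given $\mathcal H$ is at most
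$$P_N(A_0)\{C\delta^2(1+\gamma)-\delta\gamma\}.$$
This is at most $-\delta^2P_N(A_0)$ if $\delta$ is a small constant multiple of $1/a_M$. □

*Proof of Theorem 1.* Take $\mathcal H=\{u_j\le1/4\text{ for all }j\ge2\}$, and note that
$$S(t)-S(-\infty)=\sum\{2\nu W_j-(2W_j-W_j^2)u_j\}. \tag{7.2}$$
On $\mathcal H$, this is positive for all $\tau>0$ when $u_1\le1/4$. For $b$ large and $b\le u_1\le4b$, it is at most $-1$ at $\tau=1$, so $\hat\tau$ is bounded away from 0. Also $S'=2\sum V_j(\nu-B_ju_j)$ is positive for large $\tau$, so $\hat\tau$ is bounded above. Lemmas 1 and 2 finish the proof. □

**Lemma 3.** (a) *For $k\ge1$, $l\ge0$ and $1\le d\le T^{1/4}$, we have $\sum W_j^kB_j^l=I_{kl}d+O(1)$.*

(b) *Suppose that $\sum_{i<j\le k}(u_j-1)\le k^\gamma$ on all subintervals of a block of frequencies, where $0<\gamma\le3/4$. Let $w_j$ be unimodal on the block, with $0\le w_j\le\min(2W_j,w^*)$. Then, summing over the block,*
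$$\sum w_j(u_j-1)\le C\min\{d^\gamma(w^*)^{1-\alpha\gamma},\,T^\gamma\}.$$
*The same holds with absolute values in both the hypothesis and the conclusion.*

*Proof.* Replacing $a_j$ by $j^{2p}$ changes the sum in (a) by $O(\sum W_jj/T)=O(1)$. What remains is a Riemann sum of a unimodal function, whose omitted tail is $O(1)$. For (b), write $w_j=\int_0^{w^*}1\{w_j>y\}\,dy$. Each set $\{j:w_j>y\}$ is an interval whose right end is at most $\min(Cdy^{-\alpha},T)$, and it is empty for $y\ge2$. Integrate the hypothesis over $y$. □

The weights $W_j^kB_j^l$, $V_j(1-V_j)$ and $2W_j-W_j^2$ are all unimodal. Let $\psi=\min(\tau,d,T)$. Apply Lemma 3(b) with $w^*=\min(1,2\tau/a_J)$. On $\mathcal E$, uniformly in $\tau$,
$$\sum_{\rm high}(2W_j-W_j^2)(u_j-1)\le C\min\{\tau J^{3/4-2p},\,d^{3/4},\,T^{3/4}\}\le CJ^{-1/4}\psi .$$
Since $\sum_{2\le j\le J}W_j+\sum_{\rm high}W_j^2\ge c\psi$, it follows that on $\mathcal E$
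$$\sum_{2\le j\le J}W_j+\sum_{\rm high}\{2W_j-(2W_j-W_j^2)u_j\}\ge c\psi\qquad\text{for all }\tau. \tag{7.3}$$

**Lemma 4.** *On $\Omega$, the global minimizer $\hat t$ is unique and is a smooth function of $u$. At $t=\hat t$ we have $\tau^2d\asymp Q$, and $|S''|\le Cd$ within distance 1 of $\hat t$. Moreover, $\partial_j\hat t\ge0$ and $\sum u_j\partial_j\hat t\le C$.*

*Proof.* By (2.2) and (7.3),
$$\frac Q{(\tau+a_J)^2}+c\psi\ \le\ S(t)-\sum_{\rm high}u_j\ \le\ \frac Q{\tau^2}+2\sum W_j .$$
At $d=Q^{1/(4p+1)}$, the right side is $O(Q^{1/(4p+1)})$. Since $J=o(Q^{1/(4p+1)})$, every global minimizer lies in a range $d\asymp Q^{1/(4p+1)}$. In that range $a_J=o(\tau)$.

Put $y=\sum_{\rm high}V_jB_ju_j$. Lemma 3 gives $y\le I_{12}d+o(d)$, and
$$S'/2=\sum V_j-\sum V_jB_ju_j=I_{11}d-Q/\tau^2-y+o(d).$$
Now $V_j'=V_j(B_j-W_j)$ and $(V_jB_j)'=V_jB_j(1-3W_j)\le V_jB_j$. So at any zero of $S'$ in the range,
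$$\begin{aligned}S''/2&\ge\alpha I_{11}d+2Q/\tau^2-y-o(d)\\&=(2+\alpha)I_{11}d-3y-o(d)\ \ge\ \tfrac12(1-\alpha)I_{11}d-o(d).\end{aligned}$$
Hence there is only one zero in the range, and it is nondegenerate. The same formulas give $|S''|\le Cd$. By the implicit function theorem, $\partial_j\hat t=2V_jB_j/S''$. Therefore $\sum u_j\partial_j\hat t=2\sum V_j/S''\le C$. □

The next lemma is the main step. Let $\hat\mu=\sum_{\rm high}V_jN_j/s$, evaluated at $\hat t$.

**Lemma 5.** *For a sufficiently small $\varepsilon_0$, all large $T$ and every $N$,*
$$\Gamma_N(t_1)>E_N\{sG_1(1+\hat\mu/2);\ \Omega,\ Q>2Q_0\}.$$

*Proof.* Write $G=G_1$ and $\tilde t=\hat t+G$, with $G=0$ off $\Omega$. Quantities without an argument are evaluated at $\hat t$. Since $|V_j'|\le V_j$, we have $D_j=GV_j\{1+O(G)\}$.

Let $\lambda_j=1$ for low $j$ and $\lambda_j=1/2$ for high $j$. Let $\zeta=\min\{1,(Q/Q_0-1)_+\}$. When the other coordinates are fixed, the conditions $\mathcal E$ and $Q\le T\log T$ restrict $u_j$ to an interval $[0,b]$, possibly empty. On that interval $\zeta\lambda_jD_j$ is nonnegative and Lipschitz, because it vanishes at the other boundaries of $\Omega$. Parts (b) and (c) of Lemma 1 give
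$$E_N\{\ell(\tilde t)-\ell(\hat t)\}\le E_N\Big[\zeta U+2\sum_{\rm low}D_ju_j\partial_j\zeta+(1-\zeta)\{\ell(\tilde t)-\ell(\hat t)\}\Big], \tag{7.4}$$
where
$$U=S(\tilde t)-S(\hat t)+\sum_{\rm high}D_j(u_j-1-N_j)+2\sum\lambda_ju_j\partial_jD_j .$$

*Step 1: a pointwise bound for $U$.* By Lemma 4, $S(\tilde t)-S(\hat t)\le CdG^2\le C\varepsilon_0sG$. Since $\sum_{\rm high}V_j(u_j+1)\le Cd$, the first sum in $U$ is at most $sG(x+C\varepsilon_0-\hat\mu/2)$. Next,
$$\partial_jD_j=V_j(\tilde t)\partial_jG+\{V_j(\tilde t)-V_j\}\partial_j\hat t .$$
The second term contributes $O(G)$ to $U$, by Lemma 4. For the first term, we differentiate the four factors of (3.2) in turn.

(i) The factor $1/s$ contributes $O(G)$, again by Lemma 4.

(ii) The factor $\exp\{-(x+2)_+^2\}$ matters only when $x>-2$. Split $V_j$ in the two ways
$$V_j=V_jW_j+V_jB_j=V_j^2+V_j(1-V_j).$$
For each of these four weights $w_j$, Lemma 3 gives $\sum_{\rm high}w_j(u_j-1)\le Cd^{3/4}$. The two sums in either split add up to $sx>-2s$. Hence all four are $O(d^{3/4})$ in absolute value. Consequently $\sum_{\rm high}V_j^2u_j=s^2\{1+o(1)\}$, and the derivative of $x$ with respect to $\hat t$ is $O(d^{1/4})$. Thus
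$$\sum\lambda_jV_j(\tilde t)u_j\partial_jx=\tfrac12s\{1+o(1)\},$$
and this factor contributes $-2(x+2)_+sG\{1+o(1)\}$.

(iii) The factor $\chi$ contributes at most 0. Indeed, $\sum_{\rm low}V_j(\tilde t)u_j\partial_j\log(\bar Q/Q)$ is the mean of $V_j(\tilde t)$ under the weights $a_j^3u_j$ minus its mean under the weights $a_j^2u_j$. This is nonnegative because $V_j(\tilde t)$ increases with $a_j$ at the low frequencies, and $\chi$ is nonincreasing.

(iv) We have
$$\sum_{\rm low}V_j(\tilde t)u_j\partial_j\log Q\le\frac{\bar Q}{\tau Q}\le\frac{\log T}\tau . \tag{7.5}$$
Where $\omega$ is not constant, $\tau s\asymp Q^{1/2}\asymp(T/\log T)^{1/2}$. So $\omega$ contributes at most $2GT^{0.495}\log T/\tau=o(sG)$.

Since $x-\frac32(x+2)_+\le-2$ for all $x$, a small $\varepsilon_0$ gives
$$U\le-sG(1+\hat\mu/2). \tag{7.6}$$

*Step 2: the edge $Q_0\le Q\le2Q_0$.* By (7.5), the middle term of (7.4) is $o(sG)$. For the last term we use the definition of $\ell$ directly. With $N_*=\sum_{\rm low}N_j$,
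$$\ell(\tilde t)-\ell(\hat t)\le G\Big(C\sum V_jW_ju_j-\sum_{\rm low}V_jN_j\Big)\le\frac G\tau(CQ_0-cN_*).$$
Here $Q_0/\tau\asymp\tau d$, which exceeds $s$. If $N_*\ge C_2Q_0$ for a large constant $C_2$, the last display is at most $-sG$, and the integrand of (7.4) is nonpositive on the edge. If $N_*<C_2Q_0$, the edge contributes at most
$$CT\exp(-T^{0.495})P_N(\mathcal E). \tag{7.7}$$

*Step 3: paying for the edge.* We apply Lemma 2 with $\mathcal H=\mathcal E\cap\{u_j\le1/4,\ 2\le j\le J\}$. On $\mathcal H$, summation over dyadic blocks gives $\sum_{j\ge2}u_j/a_j\le C$. By (7.2) and (7.3),
$$S(t)-S(-\infty)\ge c\psi+2W_1-(2W_1-W_1^2)u_1 .$$
So $\hat\tau=0$ when $u_1\le1/4$. For a large constant $b$ and $b\le u_1\le4b$, the left side is at most $-1$ at $\tau=1$. The display then confines $\hat\tau$ to a fixed compact subset of $(0,\infty)$. Thus Lemma 2 applies with $b$ and $K$ independent of $T$.

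Its change takes place where $Q\le CJ^{4p+1}<Q_0$, hence outside $\Omega$, so the two gains add. Its gain is positive for every $N$. Also,
$$P_N(u_j\le1/4)\ge e^{-1/4}4^{-N_j-1}/(N_j+1)! .$$
When $N_*<C_2Q_0$, its gain is therefore at least $\exp(-CT^{0.49}\log T)P_N(\mathcal E)$. This exceeds (7.7). Together with (7.4) and (7.6), this proves the lemma. □

**Lemma 6.** *We have $1/2\le\kappa\le1-e^{-1}$. For every $\varepsilon>0$, there is a safe $g$ such that $\rho(0,g)\le-\kappa+\varepsilon$, the functions $g,g',g''$ are bounded, and $g$ vanishes on a right half-line.*

*Proof.* The estimate $X_+$ gives $\kappa\ge1/2$. For the upper bound we use the method of Hodges and Lehmann (1951). Let $\delta=X+g(X)$ with $g$ safe, and let $b(\mu)$ be its bias. The information inequality gives $b^2+(1+b')^2\le1$ for $\mu>0$. Hence $|b|\le1$ and $b'\le-b^2/2$. A negative value of $b$ would force $b$ to reach $-\infty$, so $b\ge0$. Therefore
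$$1\le E_1\delta=E_0(\delta e^{X-1/2})\le(e\,E_0\delta^2)^{1/2},$$
which gives $\kappa\le1-e^{-1}$.

For the second assertion, write $\xi=X-\mu$, so that $\rho(\mu,g)=E_\mu(g^2+2g\xi)$. This is convex in $g$. A safe $g$ has $E_\mu g^2\le4$, and its risk is right-continuous at 0 by dominated convergence. Start with a nearly optimal safe function and replace it by $g(\cdot+a)$, with $a>0$ small. It remains nearly optimal, and it is now safe on $\mu\ge-a$. Hence $E_\mu(g^2e^{\pm a\xi})\le C$ for $\mu\ge0$.

For a large $K$, put $f(x)=\{1-\log(1+|x|)/\log K\}_+$ and $g_1=(1-\varepsilon)f^2g$. The difference $v=f(X)-f(\mu)$ satisfies
$$|v|\le\frac{|\xi|(1+|\xi|)}{(1+\mu)\log K}.$$
We have
$$(1-\varepsilon)f(X)^4\le(1-\varepsilon^2)f(\mu)^2+Cv^2,\qquad 4f(\mu)vg\xi\le\varepsilon^2f(\mu)^2g^2+Cv^2\xi^2 .$$
These give $g_1^2+2g_1\xi\le(1-\varepsilon)f(\mu)^2(g^2+2g\xi)+Cv^2(g^2+\xi^2)$, and so
$$\rho(\mu,g_1)\le(1-\varepsilon)f(\mu)^2\rho(\mu,g)+C\{(1+\mu)\log K\}^{-2}.$$
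For $\mu>2K$, comparison with the $N(K,1)$ density on $[-K,K]$ also gives $\rho(\mu,g_1)\le C\mu\, e^{-(\mu-K)^2/2}$.

Let $g_2(x)=c_0(1+x_+)^{-1}1\{x\le2K\}$, with $c_0$ a small absolute constant. Integration by parts and the bound $P_\mu(X<0)\le CP_\mu(0<X<1)$ give
$$\rho(\mu,g_2)\le-\tfrac12c_0E_\mu\{(1+X)^{-2};\,0<X<2K\}.$$
This is at most $-c(1+\mu)^{-2}$ for $\mu\le2K$, and at most $-cK^{-2}e^{-(\mu-2K+1)^2/2}$ for $\mu>2K$. By convexity, $(1-\varepsilon)g_1+\varepsilon g_2$ is safe for large $K$, and it is within $O(\varepsilon)$ of optimal.

Finally, average its shifts by small positive amounts against a smooth density. This preserves safety and near optimality, and it gives the stated regularity. Since $\varepsilon$ is arbitrary, the lemma follows. □

Fix such a $g$, vanishing on $[K,\infty)$. Put
$$\mathcal A=\{Z<1,\ x_0<K\},\qquad \mu_0=\sum_{\rm core}V_j(t_Q)N_j/s(t_Q).$$

**Lemma 7.** (a) *For some $c_g>0$, all large $T$ and all $N$, $\Gamma_N(t_1)>c_gE_N(1+\mu_0;\mathcal A)$.*

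(b) *For each $\eta>0$, all large $T$ and all $N$, $\Gamma_N(t_2)\ge-\eta E_N(1+\mu_0;\mathcal A)$.*

(c) *Uniformly on $\mathcal F_T(L)$, $E\,\Gamma_N(t_2)\to-\Delta\rho(0,g)$.*

*Proof.* The set $\{Z\le1\}$ lies in $\Omega\cap\{Q>2Q_0\}$. On it, the last two factors of (3.2) equal 1, and $d$ is within a power of $\log T$ of $n$. The two-sided form of Lemma 3(b) and the bound on $\bar Q$ give, for $t$ within a bounded distance of $t_Q$,
$$S'/2=I_{21}d-Q/\tau^2+O(d^{0.7}),\qquad S''/2=\alpha I_{21}d+2Q/\tau^2+O(d^{0.7}).$$
Hence $\hat t-t_Q=O(d^{-0.3})$, and $S''=2hd\{1+o(1)\}$ within $o(1)$ of $\hat t$.

Outside the core, $V_j\le n^{-0.1}(\log T)^C$. By Lemma 3(b) with $\gamma=0.55$, the high frequencies outside the core contribute $O(n^{0.48})=o(s)$ to $sx$. Replacing $\hat t$ by $t_Q$ changes the core sum by $O(d^{0.4})$. Thus $x=x_0+o(1)$. Also $\hat\mu\ge\mu_0/2$. So $sG_1$ is bounded below on $\mathcal A$, and Lemma 5 gives (a).

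For $t_2$, every $D_j$ is Lipschitz with compact support. Lemma 1 gives
$$-\Gamma_N(t_2)=E_N\Big\{S(t_2)-S(\hat t)+2\sum u_j\partial_jD_j\Big\}.$$
The integrand vanishes almost everywhere off $\mathcal A$. On $\mathcal A$,
$$S(t_2)-S(\hat t)=hdG_2^2\{1+o(1)\}=\Delta\chi(Z)^2g(x_0)^2+o(1).$$
Differentiating $x_0$ in the core coordinates gives the term $2\Delta\chi(Z)g'(x_0)+o(1)$, because $\sum_{\rm core}V_j^2u_j=s^2\{1+o(1)\}$. All the other terms are $o(1)$. For those involving $\partial_j\hat t$, this follows from Lemma 4. For those involving $t_Q$, it follows as in (7.5), since $\partial x_0/\partial t_Q=O(d^{0.2})$. For those involving $Z$, it follows from
$$\sum V_ju_j|\partial_jZ|\le C+C\max_k\frac{\min(k,d)}{k^{0.55}}\le Cd^{0.45}=o(s).$$
Consequently, with a remainder uniform in $u$ and $N$,
$$-\Gamma_N(t_2)=\Delta E_N\{\chi(Z)^2g(x_0)^2+2\chi(Z)g'(x_0)+o(1);\ \mathcal A\}. \tag{7.8}$$

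To prove (b), condition on the coordinates outside the core. They determine $Z_1$, $t_Q$ and $\mu_0$, and we may assume $Z_1<1$. The integrand in (7.8) is bounded. So the required inequality holds pointwise if $\mu_0$ exceeds a constant $K_1=K_1(g,\eta)$.

Suppose that $\mu_0\le K_1$. In the core $V_j\ge n^{-0.1}(\log T)^{-C}$, so $\sum_{\rm core}N_j\le n^{0.61}$, whereas $k^{0.7}\ge n^{0.66}$ for every core index $k$. Bernstein's inequality and a union bound show that $Z_2\le1/2$ with conditional probability tending to 1. On that event $\chi(Z)=\chi(Z_1)$.

The conditional variance of $x_0$ is $\sum_{\rm core}V_j^2(1+N_j)/s^2$, evaluated at $t_Q$, and it tends to 1. By Lyapunov's theorem, $x_0-\mu_0$ is asymptotically standard normal. These limits are uniform. So the conditional expectation in (7.8) is at most
$$\chi(Z_1)\rho(\mu_0,g)+o(1)\le o(1),$$
while the conditional probability of $\mathcal A$ is bounded below. This proves (b).

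On $\mathcal F_T(L)$, we have $Q\asymp T$ and $\bar Q=O(T)$ with probability tending to 1. Also,
$$\sum_{\rm high}|\theta_j|^2\le LTJ^{-10p}=O(n^{1/4})=o(J^{0.55}).$$
Hence $P(Z\le1/2)\to1$ and $x_0$ is asymptotically $N(0,1)$, uniformly on the class. Averaging (7.8) over $N$ gives (c). □

*Proof of Theorem 2.* Fix $\varepsilon<1/4$ and take $g$ from Lemma 6. The fractional part of a normal variable with unit variance has a density between $1/2$ and 2. So the selector of Section 3 uses $t_1$ with a probability $\pi\in[\varepsilon/2,2\varepsilon]$, independently of $z_1,\dots,z_M$. Its risk is smaller than that of $\hat t$ by
$$2\sigma^2E\{\pi\Gamma_N(t_1)+(1-\pi)\Gamma_N(t_2)\}.$$
Apply Lemma 7 with $\eta=c_g\varepsilon/2$. For all large $T$, this quantity is positive for every $\theta$. On $\mathcal F_T(L)$ it is at least $2\sigma^2\Delta(1-2\varepsilon)(\kappa-\varepsilon)-o(1)$. A diagonal choice, with $\varepsilon\to0$ and $L\to\infty$ slowly, gives one sequence that works for all $L$. For the finitely many remaining $T$, use Theorem 1. □

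The last two theorems rest on a local expansion. Fix $\theta^0\in\mathcal F_T(L)$, and let $t_0=t_0(\theta^0)$. From now on, $d$, $s$, $W_j$, $B_j$ and $V_j$ without an argument are evaluated at $t_0$.

Give $\theta_1,\dots,\theta_M$ independent complex normal priors with means $\theta_j^0$ and variances
$$\gamma_1\in\{0,\log T\},\qquad \gamma_j=\mu V_j/s\quad(j\ge2),\qquad 0\le\mu\le\log T .$$
Let $P_\mu$ be the marginal law of the data. Put $e_j=z_j-\theta_j^0$ and $b_j=\gamma_j/(1+\gamma_j)$. Apart from terms free of $t$, the posterior mean of $\mathrm{SSE}(t)/(2\sigma^2)$ is
$$\Lambda(t)=\sum|\{W_j(t)-b_j\}e_j-B_j(t)\theta_j^0|^2 .$$
Let $t_\Lambda$ minimize $\Lambda$, and define
$$X_1=\frac1s\sum_{j\ge2}V_jB_j(|e_j|^2-1),\qquad X_2=\frac1s\sum_{j\ge2}V_jW_j(|e_j|^2-1),$$
$$X_3=\frac1s\sum V_j(1-b_j)\,\mathrm{Re}(\bar\theta_j^0e_j).$$

**Lemma 8.** *We have $d\asymp n$, and $X_1,X_2,X_3$ have bounded variances. There is an event, whose complement has probability smaller than any power of $T^{-1}$, on which the following hold.*

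(i) *$\Lambda''=2hd\{1+o(1)\}$ on $|t-t_0|\le d^{-0.1}$. This interval contains $\hat t$ and $t_\Lambda$, and outside it $\Lambda(t)-\Lambda(t_\Lambda)\ge cd^{0.8}$.*

(ii) *With remainders of size $o(1+\mu)$ in mean square,*
$$\frac s\Delta(\hat t-t_0)=X_1+o(1+\mu),\qquad \frac s\Delta(t_\Lambda-t_0)=\mu-X_2-X_3+o(1+\mu). \tag{7.9}$$

*All the bounds are uniform in $\theta^0$ and $\mu$.*

*Proof.* The point $t_0$ minimizes $R(t)=\sum B_j(t)^2|\theta_j^0|^2+\sum W_j(t)^2$. Let $q=\sum a_j^2|\theta_j^0|^2\asymp T$. A fixed fraction of $q$ comes from a bounded set of frequencies. Hence
$$R(t)\ge cT(1+e^t)^{-2}+c\min(e^{\alpha t},T).$$
Where $e^{\alpha t}\asymp n$, the function $R$ and its first two derivatives differ by $O(1)$ from those of $qe^{-2t}+I_{20}e^{\alpha t}$. It follows that $R(t_0)\asymp d\asymp n$, that $R''=2hd\{1+o(1)\}$ within $o(1)$ of $t_0$, and that
$$R(t)-R(t_0)\ge c\min\{1,(t-t_0)^2\}R(t). \tag{7.10}$$
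The variance bounds follow from Lemma 3(a) and $\sum V_j^2|\theta_j^0|^2\le Cd$.

Apart from terms free of $t$, and with the weights evaluated at $t$,
$$S-R=\sum(B_j^2-1)(|e_j|^2-1)+2\sum B_j^2\,\mathrm{Re}(\bar\theta_j^0e_j),$$
$$\Lambda-R=\sum\{W_j^2(|e_j|^2-1)-2W_jb_j|e_j|^2\}-2\sum(W_j-b_j)B_j\,\mathrm{Re}(\bar\theta_j^0e_j).$$
In these sums and in their first two derivatives, the coefficients of $|e_j|^2$ are $O(W_j(t))$, those of $e_j$ are $O(B_j(t)|\theta_j^0|)$, and the means are $O(s\log T)$. By Bernstein's inequality, each is at most $(\log T)^CR(t)^{1/2}\le d^{-0.4}R(t)$ in absolute value, with the stated probability. A grid of polynomial size in $e^t/(1+e^t)$ makes the bound simultaneous in $t$.

Together with (7.10), this proves (i) and the same statement for $S''$. Thus
$$\hat t-t_0=-\frac{S'(t_0)}{2hd}\{1+o(1)\},\qquad t_\Lambda-t_0=-\frac{\Lambda'(t_0)}{2hd}\{1+o(1)\}.$$
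Now differentiate the two expansions at $t_0$. In mean square,
$$\sum V_jB_j\,\mathrm{Re}(\bar\theta_j^0e_j)=o(s),\qquad \sum V_jb_j|e_j|^2=s\{\mu+o(1+\mu)\},$$
and $V_1|e_1|^2$ is negligible. Since $hd=s^2/\Delta$, (7.9) follows. □

The second moment of $\sup_t\Lambda(t)$ grows at most polynomially in $T$. So the exceptional event in Lemma 8 does not affect the expectations below.

*Proof of Theorem 3.* For (a), take all $\gamma_j=0$. The deficiency is then $2\sigma^2E\{\Lambda(\hat t)-\Lambda(t_0)\}$. By Lemma 8, and since $X_1$ and $X_3$ are uncorrelated,
$$\begin{aligned}E\{\Lambda(\hat t)-\Lambda(t_0)\}&=\Delta E\{(X_1+X_2+X_3)^2-(X_2+X_3)^2\}+o(1)\\&=\frac\Delta{s^2}\sum V_j^2(1-W_j^2)+o(1).\end{aligned}$$
The limit is $\Delta(1-I_{42}/I_{22})=\Delta\kappa_p$.

For (b), take $\theta_1^0=\sqrt T$, all other $\theta_j^0=0$, and $\gamma_1=\log T$. Then $X_3\to0$ in mean square. Put
$$X_T=X_1+X_2,\qquad \delta_T=X_T+(s/\Delta)(\tilde t-\hat t),$$
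with $\delta_T=0$ if $\hat t$ is infinite. Neither statistic depends on $\mu$. For fixed $\mu$,
$$\log\frac{dP_\mu}{dP_0}=\sum_{j\ge2}\{b_j|e_j|^2-\log(1+\gamma_j)\}=\mu X_T-\frac{\mu^2}2+o_{P_0}(1),$$
and $X_T$ is asymptotically $N(0,1)$ under $P_0$.

Take a subsequence that attains the lower limit in (b). Pass to a further subsequence along which $(X_T,\delta_T)$ converges in law under $P_0$, in $\mathbb R\times[-\infty,\infty]$. By Le Cam's third lemma [van der Vaart (1998), Theorem 6.6], it converges under every $P_\mu$ to a pair $(X,\delta)$. Here $X\sim N(\mu,1)$, and the conditional law of $\delta$ given $X$ is free of $\mu$.

By (7.9), $(s/\Delta)(\tilde t-t_\Lambda)=\delta_T-\mu+o_p(1)$ and $E\{\Lambda(\hat t)-\Lambda(t_\Lambda)\}\to\Delta$. Lemma 8(i) and Fatou's lemma give
$$\liminf E\{\Lambda(\tilde t)-\Lambda(\hat t)\}\ge\Delta\{E_\mu(\delta-\mu)^2-1\}. \tag{7.11}$$
The expectation on the left is the prior mean of $\{r(\tilde t,\theta)-r(\hat t,\theta)\}/(2\sigma^2)$. By hypothesis, its upper limit is at most 0. By Jensen's inequality, $g(X)=E(\delta\mid X)-X$ is safe. At $\mu=0$, the right side of (7.11) is therefore at least $-\Delta\kappa$.

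The prior with $\mu=0$ gives $\mathcal F_T(L)$ probability tending to 1, and the risk difference is at most $o(1)$ outside that class. This proves (b). □

*Proof of Theorem 4.* Take $\gamma_1=0$ and $\mu^2=\frac12\log(1/q_T)$, so that $P_0=P_{\theta^0}$. We change measure as in Brown and Low (1996). Since
$$E_0(dP_\mu/dP_0)^2=\prod(1-\gamma_j^2)^{-1}=\exp[\mu^2\{1+o(1)\}],$$
the Cauchy–Schwarz inequality gives
$$P_\mu\{\alpha|\tilde t-t_0|>n^{-1/2}\}\le q_T^{1/4-o(1)}\to0 .$$
Hence $|\tilde t-t_0|\le C/s$ with $P_\mu$-probability tending to 1.

Under $P_\mu$, we have $EX_2=\mu\{I_{32}/I_{22}+o(1)\}\le\mu/2$ and $EX_3=0$. By (7.9), $t_\Lambda-t_0\ge c\mu/s$ with probability tending to 1. Lemma 8(i) now gives
$$E\{\Lambda(\tilde t)-\Lambda(t_\Lambda)\}\ge c\mu^2 .$$
On the other hand, $E(X_1+X_2)=\mu\{1+o(1)\}$, so (7.9) gives
$$E\{\Lambda(\hat t)-\Lambda(t_\Lambda)\}=O(1)+o(\mu^2).$$
The prior mean of $r(\tilde t,\theta)-r(\hat t,\theta)$ is thus at least $c\sigma^2\mu^2$, and so is its supremum. □
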